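\documentclass[runningheads]{llncs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}
\title{The Tool Loading Problem in almost linear work and polylogarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tool loading in almost linear work and polylogarithmic depth}
\institute{}
\maketitle

\begin{abstract}
The Tool Loading Problem (TLP) asks for the fewest tool switches needed to process a given sequence of $n$ jobs with $m$ tools and a magazine of $C$ slots. Every tool takes one slot and all switches cost the same. With one tool per job, this is offline paging. The standard algorithms treat the jobs one after another. We show that, for a given $C$, a job sequence of any length has a summary of $O(m)$ integers which determines its optimum, and that two summaries can be composed in $O(m\log^2m)$ operations. This gives a deterministic parallel algorithm for the TLP with $O(N\log^3m)$ work and $O(\log n\log^3m)$ depth, where $N\le Cn$ is the number of tool requests. The optimum for all capacities at once is found with $O(N\log^4N)$ work and $O(\log^5N)$ depth. For a given $C$, the optimal value can also be updated in $O(m\log^2m\log n)$ time when a block of jobs is moved or reversed, and computed in polynomial time for a grammar-compressed sequence.
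\end{abstract}

\section{Introduction}

A line that packs advertising brochures may serve ten thousand postal codes from a magazine with $32$ slots \cite{CG}. A trace used to evaluate a computer cache may contain billions of requests. In both cases one needs the least number of replacements for a known sequence of demands. Suppose that two computers each receive one half of the sequence. Can they work independently and then combine short answers into the exact optimum? The second computer does not know the magazine with which it will start, and there are $\binom mC$ possibilities.

The problem is the Tool Loading Problem (TLP). It is solved by Belady's rule \cite{Belady} and by the Keep Tool Needed Soonest (KTNS) algorithm of Tang and Denardo \cite{TD}. Crama et al.\ \cite{Crama} formulated it as a packing of intervals. Cherniavskii and Goldengorin \cite{CG} call these intervals \emph{pipes}, and their Greedy Pipe Construction Algorithm (GPCA) runs in $O(Cn)$ time. The closely related problem of finding a largest $k$-colourable family of sorted intervals takes linear time \cite{CL}. For paging, all capacities can be treated in one pass \cite{Mattson}, with logarithmic time per request \cite{BEP}. Thus little can be gained on a single processor. However, in all these algorithms a decision may depend on a very long chain of earlier decisions.

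\begin{example}
Let $C=2$ and let the jobs need the single tools $1,2,3,1,2,3,\dots$ in turn. Keeping a tool until its next use takes the only free slot during the next two jobs. GPCA therefore keeps the tools of jobs $1,3,5,\dots$ until their next uses. If job $1$ is deleted, it keeps those of jobs $2,4,6,\dots$ instead. One change has reversed every decision.
\end{example}

Parallel implementations of KTNS and of the $O(Cn)$ method have been studied experimentally, because methods for the job Sequencing and tool Switching Problem (SSP) solve the TLP very many times; see the review in \cite[Sect.~2]{LCC}. General theory gives either small depth or small work. The TLP is a minimum cost flow problem \cite{PF}, so matching algorithms \cite{MVV} solve it in polylogarithmic depth, but with work far above linear. Its dual is a shortest path problem with Monge weights. For this problem there is an algorithm with $n$ processors and depth about $\sqrt n$ \cite{LP}, and one with almost linear work whose depth grows with the number of arcs of the path \cite{DGS}. Almost linear work and polylogarithmic depth have been achieved together for the non-optimal Least Recently Used rule \cite{IAF}. To our knowledge, they have not been achieved for the optimum.

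This paper achieves both, by answering the question of the first paragraph. We summarize a job sequence by at most five sparse Monge matrices and show how to compose summaries. The same construction handles sequences that are edited or compressed.

Fast multiplication of such matrices is due to Tiskin \cite{Tiskin}. It was parallelized in \cite{KT,CHS} and extended to general Monge matrices with a sparse description in \cite{GGK}. Lemma~\ref{lem:monge} below is a version of these results. Trees of Monge matrices are used for dynamic string alignment in \cite{CKM}, and the uncrossing operation that we use is standard in discrete convex analysis \cite{Murota}. The new ingredient is the summary, together with the proof that five matrices remain enough after any number of compositions.

Section~2 fixes the notation. Section~3 describes the algorithms and states the theorems. Section~4 compares the bounds with earlier ones, and Section~5 concludes. The proofs are in the Appendix.

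\section{Problem formulation}

The job processed at \emph{moment} $y\in\{1,\dots,n\}$ needs a nonempty set $T_y$ of at most $C$ tools. There are $m>C$ tools. A \emph{request} is a pair $(y,t)$ with $t\in T_y$, and $N=\sum_y|T_y|$ is the number of requests. The TLP asks for magazine states $M_y\supseteq T_y$ of size $C$ that minimize $\sum_{y<n}|M_{y+1}\setminus M_y|$. We describe a solution by $M_1$ and the list of switches.

A \emph{pipe} $\pi^t_{s,e}$ joins two consecutive uses $s<e$ of a tool $t$. It \emph{occupies} the moments $s+1,\dots,e-1$. Put $u_y=C-|T_y|$. A set of pipes is \emph{feasible} if at most $u_y$ of them occupy each moment $y$. Let $\nu$ be the largest size of a feasible set. By \cite[Theorem~1]{CG}, if more than $C$ tools are used, then the minimum number of switches is
\begin{equation}\label{eq:switch}
N-C-\nu .
\end{equation}
Otherwise it is zero. GPCA examines the pipes in order of their ends and \emph{builds} each pipe that still fits. We break ties by a fixed order of the tools within each job.

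It is useful to allow a more general \emph{sequence} $S=((T_1,u_1),\dots,(T_n,u_n))$, where the $u_y\ge0$ are arbitrary integers and the $T_y$ may be empty. A set $Y$ of moments \emph{cuts} a pipe if the pipe occupies a moment of $Y$. Define
\[
\cost(Y)=\sum_{y\in Y}u_y+\#\{\text{pipes not cut by }Y\}.
\]
The duality for interval packing states that $\nu=\min_Y\cost(Y)$; see Lemma~\ref{lem:dual}.

For an integer matrix $A$ with rows $0,\dots,p$ and columns $0,\dots,q$, the value of the \emph{cell} $(i,j)$ is
\[
A(i,j+1)+A(i+1,j)-A(i,j)-A(i+1,j+1).
\]
The matrix is \emph{Monge} if all cell values are nonnegative. Its \emph{weight} is their sum, which equals $A(0,q)+A(p,0)-A(0,0)-A(p,q)$. We store a Monge matrix by its row $0$, its column $0$ and its nonzero cells. If its dimensions and weight are $O(s)$, this takes $O(s)$ integers. We write
\[
(A\otimes B)(i,j)=\min_x\{A(i,x)+B(x,j)\},\qquad x^+=\max(x,0).
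\]

Parallel bounds refer to a PRAM with concurrent reads. \emph{Work} is the total number of operations and \emph{depth} is the parallel time. Arithmetic on integers of $O(\log(nm))$ bits has unit cost. Parameters in asymptotic bounds are taken to be at least $2$.

\section{Composition of job sequences}

Let $S$ use $h$ different tools. List them as $f_1,\dots,f_h$ in order of first use and as $l_1,\dots,l_h$ in order of last use. For a set $Y$ of moments of $S$, let
\begin{itemize}
\item $\alpha(Y)$ be the number of tools with no moment of $Y$ strictly before their first use;
\item $\beta(Y)$ be the number of tools with some moment of $Y$ strictly after their last use.
\end{itemize}
These tools are $f_1,\dots,f_{\alpha(Y)}$ and $l_1,\dots,l_{\beta(Y)}$, respectively. When $S$ is part of a longer sequence, the two numbers tell which pipes entering or leaving $S$ are cut by $Y$. Pipes that pass over all of $S$ are cut by $Y$ exactly when $Y\ne\varnothing$. For $0\le i,j\le h$ put
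\[
\Phi_{ij}(Y)=\cost(Y)+(\alpha(Y)-i)^++(j-\beta(Y))^+ .
\]

A family $\Y$ of sets of moments is \emph{regular} if it is defined by constraints of the form $a\le|Y\cap I|\le b$, where each $I$ is an interval. It is \emph{sufficient} if, for all $i,j$ and both $z\in\{0,1\}$, it contains a set that minimizes $\Phi_{ij}$ among all sets of size at least $z$.

\begin{definition}
Let $\Y$ be a regular and sufficient family such that $K=\{|Y|:Y\in\Y\}$ consists of at most five consecutive integers. The \emph{summary} of $S$ given by $\Y$ consists of the number of requests, the two lists of tools, the set $K$, and the matrices
\[
G_k(i,j)=\min\{\Phi_{ij}(Y):Y\in\Y,\ |Y|=k\},\qquad k\in K .
\]
\end{definition}

The family $\Y$ is not stored. Each $G_k$ is Monge and has weight at most $h$ (Lemma~\ref{lem:same}), so a summary takes $O(h)$ integers. It determines the optimum, since $\nu=\min_kG_k(h,0)$. A single job has the summary with $K=\{0,1\}$ and $G_k(i,j)=ku_1+h-i+j$.

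Now let $S$ be followed by $S'$. One prime marks the objects of $S'$, and two primes mark those of $SS'$. Let $d,d',d''$ be the numbers of pipes. Each is the number of requests minus the number of tools. Define
\begin{align*}
X(p,q)&=|\{l_{p+1},\dots,l_h\}\cap\{f'_1,\dots,f'_q\}|,\\
\psi(q)&=h+\#\{\text{tools among }f'_1,\dots,f'_q\text{ not used in }S\},\\
\chi(p)&=\#\{\text{tools among }l_1,\dots,l_p\text{ not used in }S'\},\\
U(i,q)&=X(0,q)+(\psi(q)-i)^+,\qquad V(p,j)=X(p,h')+(j-\chi(p))^+ .
\end{align*}
Here $0\le p\le h$, $0\le q\le h'$ and $0\le i,j\le h''$. With $\bar\imath=\min(i,h)$ and $\bar\jmath=(j-h''+h')^+$, put
\begin{equation}\label{eq:H}
H_{k,k'}(i,j)=
\begin{cases}
(G_k\otimes X\otimes G'_{k'})(\bar\imath,\bar\jmath)&\text{if }k,k'\ge1,\\
d+(U\otimes G'_{k'})(i,\bar\jmath)&\text{if }k=0,\ k'\ge1,\\
d'+(G_k\otimes V)(\bar\imath,j)&\text{if }k\ge1,\ k'=0,\\
d''+h''-i+j&\text{if }k=k'=0.
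\end{cases}
\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
add the numbers of requests\;
$f'':=$ the list $f$, followed by the tools of $f'$ not used in $S$\;
$l'':=$ the tools of $l$ not used in $S'$, followed by the list $l'$\;
compute $H_{k,k'}$ by (\ref{eq:H}) for all $k\in K$ and $k'\in K'$\;
\For{$r\in K+K'$}{
$G''_r:=$ the entrywise minimum of the $H_{k,k'}$ with $k+k'=r$, taken in increasing order of $k$\;}
$\kappa:=$ the least $r$ that minimizes $G''_r(0,0)$\;
keep only the matrices $G''_r$ with $|r-\kappa|\le2$\;
\caption{Compose}
\end{algorithm}

Without the last line, the number of matrices would grow linearly with the length of the sequence. Theorem~\ref{th:compose} says that the discarded matrices are never needed, whatever jobs are later placed on either side.

\begin{theorem}\label{th:compose}
Given summaries of $S$ and $S'$, Compose returns a summary of $SS'$. If $SS'$ uses $h''$ tools, it takes $O(h''\log^2h'')$ work and $O(\log^3h'')$ depth.
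\end{theorem}

\begin{example}
Take the instance of \cite{CG} with $C=4$, split into
\[
S=(\{1,2\},\{2,3\},\{4,5,6\}),\qquad S'=(\{1,4,6,7\},\{3,4,6\}).
\]
Then $l=(1,2,3,4,5,6)$ and $f'=(1,4,6,7,3)$. In $S$, the empty set has cost $1$ and $\beta=0$. In $S'$, the set consisting of the first moment has cost $2$ and $\alpha=4$. These sets leave uncut $X(0,4)=3$ pipes from $S$ to $S'$, those of tools $1,4,6$. The total cost is $6$, which is the number of pipes that GPCA builds. By (\ref{eq:switch}), the optimum is $14-4-6=4$ switches.
\end{example}

Composing summaries along a balanced tree gives the optimal value. To recover a solution, we pass a vector down the tree. Suppose that a node $SS'$ holds the vector $w(0),\dots,w(h'')$. Its left child receives $w_S=(w(0),\dots,w(h))$, and its right child receives
\begin{equation}\label{eq:down}
w_{S'}(q)=\min\Big\{d+X(0,q)+w(\psi(q)),\ \min_{k\in K,\,k\ge1}(w_S\otimes G_k\otimes X)(q)\Big\}.
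\end{equation}

\begin{algorithm}[ht]
\DontPrintSemicolon
form a balanced binary tree whose leaves are the jobs\;
compute a summary of every node by Compose, level by level upwards\;
give the root the zero vector, and pass vectors down level by level\;
at every leaf, build the pipe ending with the request for $f_i$ if and only if $w(i)=w(i-1)+1$\;
\caption{ParallelGPCA}
\end{algorithm}

Let $C_0=\max_y|T_y|$. The \emph{threshold} of a pipe is the least capacity $C\ge C_0$ at which GPCA builds it. The pipe is then built at every larger capacity (Lemma~\ref{lem:nest}). For paging, thresholds are the stack distances of the optimal policy \cite{Mattson}.

\begin{theorem}\label{th:parallel}
Consider a TLP instance with $n$ jobs and $N$ requests in which $m$ tools are used. The following can be computed deterministically.
\begin{enumerate}
\item For a given capacity, the pipes built by GPCA and an optimal list of switches, with $O(N\log^3m)$ work and $O(\log n\log^3m)$ depth.
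\item The thresholds of all pipes, and the minimum number of switches for every capacity $C_0,\dots,m$, with $O(N\log^4N)$ work and $O(\log^5N)$ depth.
\end{enumerate}
\end{theorem}

A summary does not depend on the jobs around the sequence, so it can be reused wherever that sequence occurs. A \emph{grammar} is a list of rules, each defining a sequence as a single job or as the concatenation of two earlier sequences. With $g$ rules it can describe as many as $2^{g-1}$ jobs.

\begin{theorem}\label{th:edit}
Let the capacity $C$ and a set of $m$ tools be given.
\begin{enumerate}
\item After $O(N\log^3m)$ preprocessing, the minimum number of switches can be maintained in $O(m\log^2m\log n)$ worst-case time per operation, where $n$ is the current number of jobs. An operation inserts or deletes a job, or moves or reverses any block of consecutive jobs.
\item For a sequence given by a grammar with $g$ rules, the minimum number of switches can be computed with $O(gm\log^2m)$ operations on integers of $O(g+\log m)$ bits.
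\end{enumerate}
\end{theorem}

\section{Comparison with earlier algorithms}

Table~\ref{tab} lists worst-case bounds. We have not run computational experiments. The logarithmic factors make it unlikely that ParallelGPCA is faster than GPCA on small benchmark instances.

\begin{table}[ht]
\centering
\caption{Bounds for one capacity. KTNS and GPCA are rerun after an edit.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
algorithm & work & depth & moving or reversing a block\\
\hline
KTNS \cite{TD} & $O(mn)$ & sequential & $O(mn)$\\
GPCA \cite{CG} & $O(Cn)$ & sequential & $O(Cn)$\\
this paper & $O(N\log^3m)$ & $O(\log n\log^3m)$ & $O(m\log^2m\log n)$\\
\hline
\end{tabular}
\end{table}

The closest dynamic result known to us is by Gawrychowski and Pokorski \cite{GP}. They maintain an optimal schedule of $p$ intervals on a fixed number $k\ge2$ of machines in $\widetilde O(p^{1-1/k})$ amortized time per insertion or deletion. The two results are incomparable. They allow arbitrarily many intervals over one point, whereas at most $m$ pipes occupy one moment.

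The size of a summary is optimal up to the word length. Let $C=2$ and let $S$ request at least two tools, once each and one at a time. Appending a request for $t$ leaves the optimum unchanged exactly when $S$ uses $t$. Hence any description from which the optima of all extensions can be found needs $\Omega(m)$ bits.

\section{Conclusions}

The decisions of GPCA, and with them the optimum of offline paging, can be computed with almost linear work and polylogarithmic depth. The reason is that a job sequence affects its surroundings only through five sparse Monge matrices. Our proofs need equal tool sizes and equal switching costs, and they do not address the choice of the job order. It remains open whether $O(N)$ work is possible at polylogarithmic depth, and whether $m$ can be replaced by $C$ in Theorem~\ref{th:edit}(1).

\appendix
\section{Appendix}

\subsection{Proof of Theorem 1}

The first lemma is the classical duality for interval matrices. Its proof uses the moments recorded by the variable $last\_full$ of \cite{CG}.

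\begin{lemma}\label{lem:dual}
For any set of pipes and any integers $u_y\ge0$, the number of pipes built by GPCA equals both $\nu$ and $\min_Y\cost(Y)$.
\end{lemma}

\begin{proof}
A feasible set has at most $\sum_{y\in Y}u_y$ pipes cut by $Y$, so $\nu\le\cost(Y)$. It suffices to find $Y$ whose cost is the number of built pipes. Call $y$ \emph{full} once $u_y$ built pipes occupy it.

Start with $Y=\varnothing$. While some rejected pipe is not cut, take the last such pipe $\pi$ in the order of GPCA, and let $e$ be its end. Add to $Y$ the last moment $y<e$ that was full when $\pi$ was examined. This moment cuts $\pi$.

Let $\pi'$, with end $e'$, and $y'$ be the next choices. Then $\pi'$ was examined before $\pi$. If $e'>y$, then $\pi'$ starts at $y$ or later, since it does not occupy $y$. A full moment that blocked $\pi'$ would then contradict the choice of $y$. Hence $y'<e'\le y$. Every pipe occupying $y$ is therefore examined after $\pi'$, when $y'$ is already full. So no built pipe occupies two moments of $Y$.

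Thus $Y$ cuts exactly $\sum_{y\in Y}u_y$ built pipes, and all uncut pipes are built. \qed
\end{proof}

A set of index pairs is a \emph{down-set} if it is closed under decreasing either index.

\begin{lemma}[cf.\ \cite{Tiskin,KT,CHS,GGK}]\label{lem:monge}
Let $A,B$ be Monge matrices whose dimensions and weights are $O(s)$.
\begin{enumerate}
\item Suppose that their entrywise minimum is Monge, and that a specified one of the sets $\{A<B\}$, $\{A\le B\}$ is a down-set. Then the minimum can be computed with $O(s\log s)$ work and $O(\log^2s)$ depth.
\item The product $A\otimes B$ is Monge, and its weight is at most that of $A$. It can be computed with $O(s\log^2s)$ work and $O(\log^3s)$ depth.
\end{enumerate}
\end{lemma}

\begin{proof}
The entry $A(i,j)$ equals $A(i,0)+A(0,j)-A(0,0)$ minus the sum of the cells $(i',j')$ with $i'<i$ and $j'<j$. A range tree with prefix sums and pointers between its levels returns this sum in $O(\log s)$ time. Parallel merging builds the tree with $O(s\log s)$ work and $O(\log^2s)$ depth.

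(1) Let $D$ be the down-set. A cell whose four corners lie in $D$ keeps its value from $A$. A cell with no corner in $D$ keeps its value from $B$. Every other cell has $(i,j)\in D$ and $(i+1,j+1)\notin D$, so each diagonal $i-j=\mathrm{const}$ has at most one such cell. The boundary of $D$ moves by $O(1)$ between neighbouring diagonals. Find it by binary search on every $\lceil\log s\rceil$-th diagonal, and follow it step by step in between. Then evaluate the boundary cells, row $0$ and column $0$ directly. This takes $O(s)$ entry queries in $O(\log s)$ rounds.

(2) Let $x,x'$ be minimizing inner indices for the entries $(i,j)$ and $(i',j')$. Use $\min(x,x')$ for the coordinatewise minimum of the two pairs, and $\max(x,x')$ for their maximum. By the Monge inequalities, the total does not increase. Hence the product is Monge, and its least minimizing index is nondecreasing in $i$ and $j$.

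If $x,x'$ are minimizers for the opposite corners $(0,0)$ and $(p,q)$, use $x'$ for $(0,q)$ and $x$ for $(p,0)$. This bounds the weight of the product by $A(0,x')+A(p,x)-A(0,x)-A(p,x')$, which is at most the weight of $A$.

To compute the product, halve the range of the inner index, compute the two products recursively, and take their minimum by (1). The entries where the first half attains the minimum form a down-set. An inner range of length one is immediate.

Before a recursive call, we shrink its factors. Two adjacent rows of the left factor with no nonzero cell between them differ by a constant, and so do the corresponding rows of the product. Keep one row from every such run and restore the others afterwards. Treat the columns of the right factor in the same way. The size of a call is now bounded by a constant times its inner length plus the weights of its factors. These sizes sum to $O(s)$ on each of the $O(\log s)$ levels. \qed
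\end{proof}

A \emph{counter} of $Y$ is an integer function $a$ on $\{0,\dots,n\}$ with $a(y)-a(y-1)=1$ for $y\in Y$ and $a(y)=a(y-1)$ otherwise. The value $a(0)$ may be chosen freely.

\begin{lemma}\label{lem:uncross}
Let $a,b$ be counters of $Y,Z$. Then $\min(a,b)$ and $\max(a,b)$ are counters of sets $Y_\wedge$ and $Y_\vee$ with the following properties.
\begin{enumerate}
\item Every regular family containing $Y,Z$ contains $Y_\wedge,Y_\vee$. For any set of pipes,
$\cost(Y_\wedge)+\cost(Y_\vee)\le\cost(Y)+\cost(Z)$.
\item If $a(0)=b(0)$ and $a(n)=b(n)$, then $\alpha(Y_\vee)$ is the smaller and $\alpha(Y_\wedge)$ the larger of $\alpha(Y),\alpha(Z)$. The same holds for $\beta$.
\item If $b(0)<a(0)$ and $a(n)<b(n)$, then
\[
\alpha(Y_\wedge)\le\alpha(Z),\quad\beta(Y_\wedge)\ge\beta(Y),\quad
\alpha(Y_\vee)\le\alpha(Y),\quad\beta(Y_\vee)\ge\beta(Z).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
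On any interval, the increments of $\min(a,b)$ and $\max(a,b)$ lie between those of $a$ and $b$, and have the same sum. So both functions are counters, and all interval constraints are preserved. Moreover,
\[
\cost(Y)=\sum_yu_y\big(a(y)-a(y-1)\big)+\sum_{\pi^t_{s,e}}\big(1-a(e-1)+a(s)\big)^+
\]
is a sum of convex functions of increments. This proves (1).

A tool first used at $x$ is counted by $\alpha(Y)$ exactly when $a(x-1)=a(0)$. A tool last used at $x$ is counted by $\beta(Y)$ exactly when $a(x)<a(n)$. In case (2), a tool is thus counted for $Y_\vee$ when it is counted for both $Y$ and $Z$, and for $Y_\wedge$ when it is counted for at least one. The counted tools form prefixes of one list, which proves (2).

In case (3), we have $b(0)<a(x)<b(n)$ for all $x$. Therefore $\min(a,b)$ takes its initial value only where $b$ does, and $\max(a,b)$ only where $a$ does. Also, $\min(a,b)$ takes its final value only where $a$ does, and $\max(a,b)$ only where $b$ does. These are the four inequalities. \qed
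\end{proof}

\begin{lemma}\label{lem:same}
Let $\Y$ be a nonempty regular family of sets of one size, and let $G(i,j)=\min_{Y\in\Y}\Phi_{ij}(Y)$. Then $G$ is Monge and has weight at most $h$. For any $x$, the least value of $|Y\cap[1,x]|$ among the minimizers is nonincreasing in $i$ and $j$.
\end{lemma}

\begin{proof}
Let $Y,Z$ be minimizers for $(i,j),(i',j')$, and take counters that start at $0$. Lemma~\ref{lem:uncross}(1,2) and the convexity of $x^+$ give
\[
\Phi_{\min(i,i'),\min(j,j')}(Y_\vee)+\Phi_{\max(i,i'),\max(j,j')}(Y_\wedge)
\le G(i,j)+G(i',j').
\]
For $i<i'$ and $j>j'$, this gives the Monge inequality. For $i\le i'$ and $j\le j'$, it shows that $Y_\wedge$ is a minimizer for $(i',j')$, and $|Y_\wedge\cap[1,x]|\le|Y\cap[1,x]|$. Finally, $G(0,h)-G(h,h)\le h$ and $G(h,0)\le G(0,0)$, which bounds the weight. \qed
\end{proof}

The next lemma is the reason why five matrices are enough.

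\begin{lemma}\label{lem:window}
Let $\Y$ be a regular family containing a nonempty set. For $z\in\{0,1\}$, let $k(i,j,z)$ be the least size of a minimizer of $\Phi_{ij}$ over $\{Y\in\Y:|Y|\ge z\}$. Then $|k(i,j,z)-k(0,0,0)|\le2$.
\end{lemma}

\begin{proof}
It suffices to show that $k(i',j',z')\le k(i,j,z)+1$ whenever $i=i'$ or $j=j'$. Let $Y,Z$ be smallest minimizers for $(i,j,z)$ and $(i',j',z')$, and suppose that $|Z|\ge|Y|+2$. Choose their counters with $a(0)=1$ and $b(0)=0$. Then Lemma~\ref{lem:uncross}(3) applies, and
\[
|Y_\wedge|=|Y|+1,\qquad|Y_\vee|=|Z|-1 .
\]
Both new sets belong to $\Y$, are nonempty, and are smaller than $Z$.

If $j=j'$, use $Y_\vee$ for $(i,j,z)$ and $Y_\wedge$ for $(i',j',z')$. If $i=i'$, use them the other way round. By Lemma~\ref{lem:uncross}(1,3), the sum of the two objective values does not increase. So both new sets are minimizers, contrary to the choice of $Z$. \qed
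\end{proof}

We will use two elementary identities for a function $g$ on $\{0,\dots,h\}$:
\begin{equation}\label{eq:lip}
\begin{aligned}
g(x)&=\min_i\{g(i)+(x-i)^+\}&&\text{if all steps of $g$ are $0$ or $1$},\\
g(x)&=\min_j\{g(j)+(j-x)^+\}&&\text{if all steps of $g$ are $0$ or $-1$}.
\end{aligned}
\end{equation}
The first applies to $X(p,\cdot)$. It also applies to $U(i,\cdot)$, since at each step exactly one of $X(0,\cdot)$ and $\psi$ increases. Likewise, the second applies to $X(\cdot,q)$ and $V(\cdot,j)$.

\begin{lemma}\label{lem:join}
Let $\Y,\Y'$ give the summaries of $S,S'$, and let $\Y^*=\{Y\cup Y':Y\in\Y,\ Y'\in\Y'\}$. Then
\begin{enumerate}
\item $H_{k,k'}(i,j)$ is the minimum of $\Phi''_{ij}(Y\cup Y')$ over $Y\in\Y$ and $Y'\in\Y'$ with $|Y|=k$ and $|Y'|=k'$;
\item $\Y^*$ is regular and sufficient for $SS'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any sets $Y,Y'$ of moments of $S,S'$, the definitions give
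\begin{align*}
\cost''(Y\cup Y')&=\cost(Y)+X(\beta(Y),\alpha'(Y'))+\cost'(Y'),\\
\alpha''(Y\cup Y')&=\begin{cases}\alpha(Y)&\text{if }Y\ne\varnothing,\\ \psi(\alpha'(Y'))&\text{if }Y=\varnothing,\end{cases}\\
\beta''(Y\cup Y')&=\begin{cases}h''-h'+\beta'(Y')&\text{if }Y'\ne\varnothing,\\ \chi(\beta(Y))&\text{if }Y'=\varnothing.\end{cases}
\end{align*}
The empty set has $\cost=d$, $\alpha=h$ and $\beta=0$ in $S$, and similarly in $S'$. Substitute these expressions in $\Phi''_{ij}$. Applying (\ref{eq:lip}) to $X$, $U$ or $V$, and minimizing over $Y$ and $Y'$, gives the first three cases of (\ref{eq:H}). The fourth is $\Phi''_{ij}(\varnothing)$. This proves (1).

The family $\Y^*$ is defined by the constraints of $\Y$ and $\Y'$ together, so it is regular. Let $Y\cup Y'$ minimize $\Phi''_{ij}$ among all sets of size at least $z$. For a set $Z$ of moments of $S$, the formulas above give
\[
\Phi''_{ij}(Z\cup Y')=\cost(Z)+(\alpha(Z)-\bar\imath)^++g(\beta(Z))+\varepsilon(Z).
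\]
Here $\varepsilon(\varnothing)\ge0$, because $\psi\ge h$, and $\varepsilon(Z)=0$ for $Z\ne\varnothing$. Up to an additive constant, $g$ is $X(\cdot,\alpha'(Y'))$ if $Y'\neq\varnothing$ and $V(\cdot,j)$ otherwise.

Put $p=\beta(Y)$. Since $\Y$ is sufficient, it contains a set $Z$ with $\Phi_{\bar\imath p}(Z)\le\Phi_{\bar\imath p}(Y)$ that is nonempty if $Y$ is. Then $\varepsilon(Z)\le\varepsilon(Y)$ and $g(\beta(Z))\le g(p)+(p-\beta(Z))^+$. Hence $Z\cup Y'$ is again a minimizer of size at least $z$.

Reversing time exchanges $\alpha$ with $h-\beta$, so the same argument replaces $Y'$ by a member of $\Y'$. This proves (2). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:compose}]
By Lemma~\ref{lem:join}(1), $G''_r(i,j)$ is the minimum of $\Phi''_{ij}$ over the sets of size $r$ in $\Y^*$. Add the constraint that the size lies between $\kappa-2$ and $\kappa+2$. The resulting family is regular. It is sufficient by Lemmas~\ref{lem:window} and~\ref{lem:join}(2). Its sizes are at most five consecutive integers, since $K+K'$ is an interval. So the output is a summary.

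The matrices $X,U,V$ are Monge. Indeed, their nonzero cells have value $1$ and are given, respectively, by
\[
l_{p+1}=f'_{q+1},\qquad \psi(q)=i<\psi(q+1),\qquad \chi(p)=j<\chi(p+1).
\]
Each matrix has at most $h''$ such cells. These cells and the new lists are found by sorting and prefix sums. By Lemma~\ref{lem:monge}(2), the at most $25$ matrices $H_{k,k'}$ are obtained within the stated bounds. The substitutions $\bar\imath,\bar\jmath$ only repeat a row or a column.

Now fix $r$. Let $A=H_{k,r-k}$ be the next term of the minimum, and let $B$ be the minimum of the earlier terms. Apply Lemma~\ref{lem:same} to the sets of size $r$ in $\Y^*$ with at most $k$ moments in $S$. It shows that $\min(A,B)$ is Monge with weight at most $h''$. Also, $A(i,j)<B(i,j)$ exactly when every minimizer has $k$ moments in $S$. By the same lemma, these pairs form a down-set. So Lemma~\ref{lem:monge}(1) computes each minimum. \qed
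\end{proof}

\subsection{Proof of Theorem 2}

\begin{lemma}\label{lem:down}
On any sequence with $n$ moments, $N$ requests, $m$ tools and integers $u_y\ge0$, ParallelGPCA builds the same pipes as GPCA. It takes $O((N+n)\log^3m)$ work and $O(\log n\log^3m)$ depth.
\end{lemma}

\begin{proof}
For a node of the tree, let $P$ be the part of the whole sequence before it. Given a set $Y_0$ of moments of $P$, call a tool \emph{open} if it is used in $P$ and no moment of $Y_0$ lies strictly after its last use there. We claim that the vector of the node is
\begin{equation}\label{eq:w}
w(i)=\min_{Y_0}\big\{\cost_P(Y_0)+\#\{\text{open tools among }f_1,\dots,f_i\}\big\},
\end{equation}
where $f$ is the list of the node. In particular, its steps are $0$ or $1$.

This holds at the root. It passes from a node $SS'$ to $S$, since $f''$ begins with $f$. For $S'$, we minimize over $Y_0$ and a set $Y$ of moments of $S$.

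If $Y=\varnothing$, we pay $d$ for the pipes of $S$, and $X(0,q)$ for those of $f'_1,\dots,f'_q$ that are used in $S$. We also pay for the open tools among the first $\psi(q)$ tools of $f''$. This gives the first term of (\ref{eq:down}).

If $Y\ne\varnothing$, all pipes passing over $S$ are cut. The best choice of $Y_0$ then gives $w(\alpha(Y))+\cost(Y)+X(\beta(Y),q)$. By (\ref{eq:lip}) and sufficiency with $z=1$, the minimum over $Y$ is the second term of (\ref{eq:down}). This proves the claim.

At a leaf $e$, the right side of (\ref{eq:w}) is the minimum cost for the pipes ending before $e$, together with the pipes of $f_1,\dots,f_i$ ending at $e$. These pipes form an initial segment in the order of GPCA. By Lemma~\ref{lem:dual}, GPCA builds exactly $w(i)$ of them. So the last line of the algorithm is correct.

A node with $h$ tools takes $O(h\log^2m)$ work and $O(\log^3m)$ depth in each pass. The levels with at most $n/m$ nodes contribute $O(n)$ in total to the sum of the values $h$. Each of the other $O(\log m)$ levels contributes $O(N+n)$. \qed
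\end{proof}

The next lemma takes the place of the procedure ToFullMag of \cite{CG}.

\begin{lemma}\label{lem:list}
Suppose that more than $C$ tools are used, and that the starts and ends of a largest feasible set of pipes are marked on the requests. Then an optimal list of switches can be found with $O(N)$ work and $O(\log N)$ depth.
\end{lemma}

\begin{proof}
The pipes join the requests into $N-\nu$ chains, which we call \emph{stays}. A stay is \emph{active} from its first request to its last. At most $C$ stays are active at any moment. Number the stays by their starts, and separately by their ends, using prefix sums over the requests.

Load initially the first $C$ stays to start. For $i>C$, when the $i$-th stay starts, let it replace the $(i-C)$-th stay to end. Among the first $i$ stays to start, at most $C$ are active at that moment. So at least $i-C$ have ended earlier, and the replacement is possible.

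It remains to check that no tool is present twice. Take two consecutive stays of one tool. If the first were still loaded at all moments strictly between them, fewer than $C$ stays would be active at those moments. The pipe joining them could then be added, contrary to maximality. So the first is replaced strictly before the second starts. In particular, the second is not among the initial $C$ stays, and it is loaded only at its start.

The solution has $N-\nu-C$ switches, which is optimal by (\ref{eq:switch}). \qed
\end{proof}

For paging, the following inclusion property is due to Mattson et al.\ \cite{Mattson}.

\begin{lemma}\label{lem:nest}
A pipe built by GPCA at capacity $C\ge C_0$ is also built at capacity $C+1$.
\end{lemma}

\begin{proof}
Suppose that $\pi=\pi^t_{s,e}$ is rejected at capacity $C+1$. For $Y\subseteq[1,e-1]$, let $c(Y)$ be the cost at capacity $C$ for the pipes examined before $\pi$. The cost at capacity $C+1$ is $c(Y)+|Y|$. By Lemma~\ref{lem:dual}, adding $\pi$ does not raise the minimum of the latter, so one of its minimizers $Y$ cuts $\pi$.

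Let $Z$ minimize $c$. The two optimality conditions give $|Y|\le|Z|$. Choose counters $a,b$ of $Y,Z$ with $a(e-1)=b(e-1)$. Then $a(0)\ge b(0)$, so $|Y_\vee|=|Y|$. By Lemma~\ref{lem:uncross}(1),
\[
c(Y_\wedge)+\big(c(Y_\vee)+|Y_\vee|\big)\le c(Z)+\big(c(Y)+|Y|\big).
\]
Hence $Y_\wedge$ minimizes $c$. It cuts $\pi$, because $\min(a,b)(s)\le a(s)<a(e-1)$. So adding $\pi$ does not raise the minimum at capacity $C$ either, and $\pi$ is rejected. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:parallel}]
Store with every tool in the lists $f,l$ a pointer to its first or last request. The two ends of a pipe are then matched at their lowest common ancestor in the tree. Statement~1 follows from Lemmas~\ref{lem:down} and~\ref{lem:list}.

For Statement~2 we use binary search on all thresholds together. They lie in $[C_0,m]$, since at capacity $m$ all pipes fit. A subproblem consists of a range $[a,b]$ and the set $Q$ of pipes whose thresholds lie in it. Let $F$ be the set of pipes with thresholds below $a$. The \emph{base load} of a moment $y$ is $|T_y|$ plus the number of pipes of $F$ occupying $y$. If $a=b$ or $Q=\varnothing$, there is nothing to do. Otherwise put $C=\lfloor(a+b)/2\rfloor$ and run GPCA on $Q$ alone, with $u_y$ equal to $C$ minus the base load.

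Let $B$ be the set built at capacity $C$ in the whole instance. By Lemma~\ref{lem:nest}, it consists of the pipes with thresholds at most $C$. Hence $F\subseteq B\subseteq F\cup Q$ and $u_y\ge0$. We show by induction along the order that the run builds exactly $B\cap Q$. A pipe of $B$ fits, because $B$ is feasible. A pipe outside $B$ was blocked by the earlier pipes of $B$. Each of those is either in $F$ or already built, so the pipe is blocked again. The run therefore splits $Q$ into the subproblems for $[a,C]$ and $[C+1,b]$.

To make the run short, keep only the moments at which pipes of $Q$ start or end. Replace each maximal interval of other moments by one moment with the largest base load in that interval. A pipe of $Q$ occupies all or none of such an interval, so feasibility is unchanged. The shortened instances of the two children are obtained from that of the parent by prefix sums and maxima over intervals.

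Give each pipe of $Q$ its own tool, used only at its two ends, and keep the order of ties. By Lemma~\ref{lem:down}, the run takes $O(|Q|\log^3N)$ work and $O(\log^4N)$ depth. The sets $Q$ on one level of the search are disjoint, and there are $O(\log N)$ levels. Finally, sorting the thresholds gives $\nu$ for every capacity, and (\ref{eq:switch}) gives the number of switches. \qed
\end{proof}

\subsection{Proof of Theorem 3}

\begin{proof}
For Statement~1, keep the jobs at the leaves of an AVL tree. Each node stores a summary of its sequence, a summary of the reversed sequence, and a flag for a pending reversal. The initial tree is built as in Lemma~\ref{lem:down}. To reverse a subtree, exchange the two summaries at its root and toggle the flag. The flag is passed to the children when they are visited.

Every operation consists of $O(1)$ splits, joins and reversals, and possibly the creation of one leaf. It changes the children of $O(\log n)$ nodes. Recompute their summaries by Compose, and read the optimum from the root by (\ref{eq:switch}). Theorem~\ref{th:compose} gives the time bound.

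For Statement~2, compute one summary for each rule, in order. A single job takes $O(m)$ operations, and a concatenation takes $O(m\log^2m)$. Every sequence has at most $2^g$ jobs, so all the integers are $O(2^gm)$ in absolute value. \qed
\end{proof}

\end{document}
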